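# Multistage stochastic linear programming with objective uncertainty: tight approximation bounds under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multistage stochastic linear programs of size $N$ that maximize revenue over a fixed polytope, with randomness only in the prices. Assuming the randomized exponential time hypothesis, we prove that earning a fixed fraction $\rho$ of the optimal revenue takes time $N^{\Omega(\rho\log N/(1-\rho))}$, and that no polynomial-time algorithm earns a fraction $\omega(1/\log N)$. This holds even for stagewise independent prices with entries in $\{0,1\}$. We give matching algorithms for auto-regressive prices of any dimension, provided that the noise is additive and finitely supported and that every feasible plan has nonnegative revenue at the mean prices. They earn a fraction $1-\epsilon$ in time $N^{O(\log(N/\epsilon)/\epsilon)}$, and a fraction $\Omega(1/\log N)$ in polynomial time.

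*Keywords:* stochastic programming, multistage, objective uncertainty, hardness of approximation, decision rules

## 1. Introduction

We consider multistage stochastic programs in which the constraints are known but the prices are revealed one stage at a time, as for a hydro producer selling on a spot market. Downward, Dowson and Baucke [1] extended stochastic dual dynamic programming (SDDP) [2] to such problems with auto-regressive prices. They store the price in an *objective-state* and approximate the resulting convex-concave cost-to-go by saddle-cuts. They proved almost sure finite convergence and solved an example too large for grid-based dynamic programming. The question behind their work remains: how far can the curse of dimensionality be avoided for these problems, by any algorithm?

The known guarantees each restrict some parameter. Iteration bounds for SDDP can be polynomial in the horizon but are then exponential in the state dimension [3; 4; 5]. Dimension-free bounds for strongly convex problems are at least exponential in the horizon [6]. The approximation schemes of [7] fix the number of stages. Recursive gradient methods achieve an additive error proportional to the horizon, given bounded Lipschitz constants and diameters [8] or sparse packing constraints [9].

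Known hardness results do not settle the question either. They concern very high accuracy or decision-dependent probabilities [10; 11], or integer decisions [12]. To our knowledge, none excludes a polynomial-time approximation scheme for continuous decisions with deterministic constraints.

Our main result, Theorem 1, excludes even a polynomial-time constant-factor approximation, assuming the randomized exponential time hypothesis (ETH). On instances of size $N$, earning a fixed fraction $\rho$ of the optimal revenue takes time $N^{\Omega(\rho\log N/(1-\rho))}$. In polynomial time, no algorithm earns a fraction $\omega(1/\log N)$. The hard instances are explicit linear programs with relatively complete recourse and independent prices. They have a large physical state and many noise outcomes per stage.

Theorem 2 shows that these bounds are tight. It applies to auto-regressive prices with finitely supported additive noise, when revenue at the mean prices is nonnegative. Under ETH, the time needed for a fixed relative error $\epsilon\le 1/2$ is therefore $N^{\Theta(\log N/\epsilon)}$, and the best polynomial-time ratio is $\Theta(1/\log N)$. In this sense, auto-regressive dependence adds nothing to the worst-case difficulty.

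The obstacle to a lower bound is that the constraints cannot see the noise. We can pay the decision maker to copy the noise into the state. However, a policy that is content with a fraction $\rho$ may copy wrongly in many stages of its own choosing, and may spread its decisions fractionally.

We overcome this by running the sum-check protocol [13] along many subsequences of the stages at once, inside a local-consistency relaxation in the style of Sherali and Adams [14]. Related relaxations appear in no-signalling proof systems [15]. The analysis follows the subsequence that was copied correctly. An amortized equality test [16] identifies that subsequence with a constant number of bits per stage, which is what makes the bound tight. ETH-based quasi-polynomial lower bounds have been obtained for other problems by different reductions; see [17].

The algorithms use standard tools: polynomial decision rules [18], the noise operator and low-degree truncation [19], and the entropy argument of [20].

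Section 2 defines the problem. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 concludes.

## 2. Formulation

We use the notation of [1], but maximize revenue. Our programs have the following properties.

1. The noises $\omega_1,\dots,\omega_T$ are independent. Each has finitely many outcomes, with known probabilities.
2. The objective-state follows $y_t=B_ty_{t-1}+b_t^{\omega_t}$, where $y_0$ and the matrices $B_t$ are not random. The price vector in stage $t$ is $p_t=Q_t^\top y_t$. We write $p=(p_1,\dots,p_T)$.
3. The plan $x=(x_1,\dots,x_T)$ must lie in a nonempty bounded polyhedron $X$, which is given by a list of inequalities and is not random.
4. $\mathbb E[p]^\top x\ge0$ for all $x\in X$.

Property 2 includes ARMA processes of any order. Property 4 makes approximation ratios meaningful.

A *rule* is a map $\omega\mapsto x(\omega)$ in which $x_t$ depends only on $\omega_1,\dots,\omega_t$. A *policy* is a rule with values in $X$. The problem is

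$$\mathbf{SP}:\qquad v=\max_{x\text{ a policy}}\ \operatorname{rev}(x),\qquad \operatorname{rev}(x)=\mathbb E\big[p^\top x\big].$$

Bounded stagewise formulations with deterministic constraints give instances of **SP** when their constraints are stacked. Conversely, **SP** has a stagewise formulation of polynomial size. Take as the stage-$t$ state a complete plan in $X$ that agrees with the previous state on stages $1,\dots,t-1$. This formulation has relatively complete recourse, since the previous plan can always be kept.

The *size* $N$ is the bit length of the rational data plus the reciprocal of the smallest outcome probability. A randomized algorithm *attains ratio $\rho$* if, with probability at least $2/3$, it returns a policy with revenue at least $\rho v$. Its time bound covers both computing the policy and executing it on one scenario.

We use ETH in the following form.

**ETH.** *There is $\delta>0$ such that no bounded-error randomized algorithm decides satisfiability in time $O(2^{\delta n})$ for formulas with $n$ variables, at most three literals per clause, and at most three occurrences of each variable.*

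This is equivalent to the usual randomized hypothesis for 3-SAT, by the sparsification lemma [21] and the standard splitting of variables.

## 3. Lower bounds

Fix such a formula, with $n$ large. Fix a prime $q\in[n^5,2n^5]$ and positive integers $r\le G$ and $\ell$ with $\ell\le n^{1/4}$ and $G\ell\le n$. Put

$$k=G\ell,\qquad d=r\ell .$$

We construct an instance of **SP** whose value is $k$ if $q$ divides the number of satisfying assignments, and at most $k-G+r$ otherwise.

### 3.1. Partial sums

Let $\mathbb F$ be the field with $q$ elements. Put

$$h=\lceil\tfrac14\log_2n\rceil,\qquad H=\{0,\dots,2^h-1\}\subset\mathbb F,\qquad m=\lceil n/(dh)\rceil .$$

Add unused variables so that there are $dmh$ in total. This multiplies the number of satisfying assignments by a power of two. Encode an assignment as $dm$ digits from $H$.

Number the clauses $e=1,\dots,n_c$, where $n_c\le3n$. Clause $e$ involves at most three digits. Let $f_e$ be the polynomial in these digits, of degree less than $|H|$ in each, that agrees with the indicator of the clause on digits from $H$. Each digit is involved in at most $3h$ clauses. Hence $f=\prod_ef_e$ has degree at most $D=3h|H|$ in each variable.

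For a string $\beta\in\mathbb F^i$ with $0\le i\le dm$, define

$$\Sigma(\beta)=\sum_{\beta'\in H^{dm-i}}f(\beta,\beta').$$

Then $\Sigma(\emptyset)=0$ if and only if $q$ divides the number of satisfying assignments. For $i<dm$, the map $\gamma\mapsto\Sigma(\beta\gamma)$ on $\mathbb F$ is a polynomial of degree at most $D$, and its sum over $\gamma\in H$ is $\Sigma(\beta)$.

### 3.2. Comparing two lists

The next lemma is a version of the amortized equality test of Feder, Kushilevitz, Naor and Nisan [16]. We give a short proof by backtracking, in the manner of [22].

**Lemma 1.** *Alice holds strings $z^1,\dots,z^g$ and Bob holds strings $w^1,\dots,w^g$, each of $\nu$ bits. There is an explicit protocol, with a shared random seed $\sigma$ of $O(g^2\nu)$ bits and transcripts of $O(g)$ bits, that has the following properties.*

*(a) Each transcript $\tau$ declares a subset of $\{1,\dots,g\}$. Together with $\sigma$, it determines a set $R(\tau)$ of inputs for Alice.*

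*(b) Call $\tau$ valid for $w$ if Bob's messages in $\tau$ are those he would send on input $w$. For fixed $\sigma$ and $w$, the sets $R(\tau)$ of the valid transcripts partition Alice's inputs.*

*(c) For all $z$ and $w$, the declared set equals $\{i:z^i=w^i\}$ with probability at least $1-e^{-g/8}$ over $\sigma$.*

*Proof.* Append $4g$ dummy positions at which both parties hold zeros. To *test* a set of positions, the parties draw a fresh random $\mathbb F_2$-linear map from $g\nu$ bits to two bits. They apply it to their inputs, with the positions outside the set replaced by zeros. Alice sends her value and Bob announces whether it equals his. The test passes if the inputs agree on the set. Otherwise it fails with probability $3/4$.

Start with an empty stack and a queue containing all positions in increasing order. Repeat the following $4g$ times.

- Test the stack, unless it is empty. If the test fails, move the top of the stack to the front of the queue.
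- Otherwise, test the front of the queue. Discard it if this test fails, and push it onto the stack if not.

Declare the original positions that were never discarded. Bob's announcements determine which sets are tested. Let $R(\tau)$ consist of the inputs on which Alice sends the messages recorded in $\tau$. This gives (a) and (b).

Call the longest bottom segment of the stack on which the inputs agree its *clean part*. Let $\Phi$ be the number of discarded positions, plus the length of the clean part, minus the length of the rest of the stack. Each repetition changes $\Phi$ by $\pm1$. Whether or not the stack is clean, the change is $+1$ with conditional probability at least $3/4$. By Hoeffding's inequality, the final $\Phi$ exceeds $g$ with probability at least $1-e^{-g/8}$.

Only positions of disagreement are discarded, so $\Phi>g$ implies that the clean part contains a dummy position. The stack followed by the queue always lists the undiscarded positions in increasing order. Hence every undiscarded original position is in the clean part. This proves (c). □

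### 3.3. The linear program

There is a deterministic stage $0$, followed by stages $1,\dots,k$. The noise $\omega_t$ is uniform on $\Omega=\mathbb F^m$. In stage $t$ the decision maker chooses a nonnegative vector $u_t\in\mathbb R^\Omega$ and earns $u_t(\omega_t)$. All other variables have price zero.

Divide stages $1,\dots,k$ into $G$ *groups* of $\ell$ consecutive stages. Put $g=\lceil40\ln n\rceil$, and divide the groups into $L=\lceil G/g\rceil$ *blocks* of $g$ consecutive groups. The last block may be shorter.

A *route* is a set $S$ of at most $d$ stages, consisting of complete groups followed by a possibly empty initial segment of a later group. There are at most $2^G(k+1)$ routes. We write $\omega_S$ for the concatenation of the $\omega_t$, $t\in S$, in time order. The notation $S+t$ means $S\cup\{t\}$ with $t>\max S$, where $\max\emptyset=0$.

The program contains one copy of the following system for each $\theta\in\mathbb F^m$ and each seed $\sigma$.

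**Registers.** The variables of the program will be measures on the values of the following finite-valued *registers*. Each register has a date and an *intended value*.

| Register | Range | Date | Intended value |
|---|---|---|---|
| $a_t$ | $\Omega$ | $t$ | $\omega_t$ |
| $z_t$ | $\mathbb F$ | $t$ | $\theta^\top\omega_t$ |
| $c_S(\beta)$, for $\lvert S\rvert<d$ and $\beta\in\mathbb F^i$, $0\le i\le m$ | $\mathbb F$ | $\max S$ | $\Sigma(\omega_S\beta)$ |
| $\pi_{S,e}$, for $\lvert S\rvert=d$ and $0\le e\le n_c$ | $\mathbb F$ | $\max S$ | $\prod_{e'\le e}f_{e'}(\omega_S)$ |

Write $c_S=c_S(\emptyset)$ if $|S|<d$, and $c_S=\pi_{S,n_c}$ if $|S|=d$. In both cases the intended value of $c_S$ is $\Sigma(\omega_S)$. We restrict the range of $\pi_{S,0}$ to $\{1\}$ and **the range of $c_\emptyset$ to $\{0\}$**.

A register is *true* if it has its intended value, and *false* otherwise. The intended value of a register with date $t$ depends only on $\omega_1,\dots,\omega_t$. Intended values are used only in the analysis.

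Let $Z_j$ be the set of registers $z_t$ in block $j$, and let $Z_{L+1}=\emptyset$. We apply Lemma 1 to $Z_j$ with one string per group, so that $\nu=\ell\lceil\log_2q\rceil$. The last block is padded with zeros. Thus $R(\tau)$ is a set of assignments to $Z_j$.

**Windows.** A *window* is a set of registers with a condition on their values. There are five kinds.

- **(W1)** For $|S|<d$ and $|\beta|<m$: the registers $c_S$, $c_S(\beta)$ and all $c_S(\beta\gamma)$, $\gamma\in\mathbb F$. The map $\gamma\mapsto c_S(\beta\gamma)$ must be a polynomial of degree at most $D$ whose sum over $H$ is $c_S(\beta)$.
- **(W2)** For routes $S$ and $S+t$, and $\beta\in\Omega$: the registers $c_S$, $c_S(\beta)$, $a_t$ and $c_{S+t}$. If $a_t=\beta$, then $c_{S+t}$ must equal $c_S(\beta)$.
- **(W3)** For $|S|=d$ and $1\le e\le n_c$: the registers $\pi_{S,e-1}$, $\pi_{S,e}$, and the at most three registers $a_t$, $t\in S$, that hold the digits on which $f_e(a_S)$ depends. We require $\pi_{S,e}=\pi_{S,e-1}f_e(a_S)$.
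- **(W4)** For each $t$: the registers $a_t$ and $z_t$, with $z_t=\theta^\top a_t$.
- **(W5)** For each $j\le L$: the set $Z_j$, with no condition.

**Variables and constraints.** A *history* is a sequence $C=(\tau_1,\dots,\tau_{j-1})$ of transcripts for the first $j-1$ blocks, where $1\le j\le L+1$. For each such $C$ and each window $W$ we introduce a nonnegative measure $\mu_{C,W}$. It is defined on the assignments to $W\cup Z_j$ that satisfy the condition of $W$. The constraints are as follows.

- **(C1)** Each $\mu_{\emptyset,W}$ has mass one.
- **(C2)** The measures $\mu_{C,W}$ and $\mu_{C,W'}$ have the same marginal on the registers they share, including $Z_j$.
- **(C3)** For $j\le L$ and each transcript $\tau$, the marginal of $\mu_{C\tau,W}$ on $W$ equals the marginal on $W$ of $\mu_{C,W}$ restricted to $\{Z_j\in R(\tau)\}$.
- **(C4)** For the empty history, the marginal on $a_t$ is $u_t$, and the marginal on each $Z_j$ is a vector of variables $\zeta_j^\theta$. All copies share $u_t$. All copies with the same $\theta$ share $\zeta_j^\theta$.
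- **(C5)** For each stage $t$ in block $j$, each $C$ of length $j-1$ and each $W$, the marginal of $\mu_{C,W}$ on the registers dated before $t$ equals a vector of variables chosen in stage $t-1$.

The variables $\mu$ and $\zeta$ are chosen in stage $k$. Finally, we replace the mass one in (C1) by a single stage-0 variable in $[0,1]$. This puts $0$ in $X$, and every nonzero policy is a multiple, at most one, of a policy with mass one. All variables lie in $[0,1]$, so properties 1–4 hold.

**Lemma 2.** *For an absolute constant $C_0$, both the size of this instance and the time needed to write it down are at most*

$$2^{C_0\,(G+n/(r\ell)+n^{1/3})}.$$

*If $\Sigma(\emptyset)=0$, then $v=k$.*

*Proof.* There are $q^m2^{O(g^2\ell\log q)}$ copies. Each has $2^{O(G+g)}$ histories and $2^Gq^mn^{O(1)}$ windows. Each measure has $q^{O(D+m+g\ell)}$ atoms, because a (W1) assignment is determined by $c_S$ and $D+1$ coefficients. The number of constraints is polynomial in the number of variables. Moreover,

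$$m\log q=O(n/d+\log n),\qquad (D+g^2\ell)\log q=O(n^{1/3}).$$

This gives the size bound, and all the objects can be listed directly.

If $\Sigma(\emptyset)=0$, the intended values lie in the prescribed ranges and satisfy every window condition. Let $\mu_{C,W}$ be the unit mass at the intended values if, for each transcript $\tau_i$ in $C$, the intended value of $Z_i$ lies in $R(\tau_i)$. Otherwise let $\mu_{C,W}=0$. Define the other variables by (C4) and (C5).

Then (C1)–(C3) hold. The marginals in (C5) depend only on $\omega_1,\dots,\omega_{t-1}$, and $u_t$ is the unit mass at $\omega_t$. We have a policy with revenue $k$, and no policy earns more. □

### 3.4. The value when the sum is nonzero

**Lemma 3.** *If $\Sigma(\emptyset)\ne0$, then $v\le k-G+r$.*

*Proof.* Fix a policy, which we may assume has mass one. Draw $\theta$ and $\sigma$ uniformly and independently of $\omega$, and consider the corresponding copy. We use $\mathbb E$ for expectation over $(\omega,\theta,\sigma)$.

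*Local probabilities.* Fix $(\omega,\theta,\sigma)$. In block $j$, give Bob the intended value of $Z_j$. Every assignment to $Z_j$ then determines a valid transcript $\tau_j$. Let $P_{j,W}$ give weight $\mu_{C,W}(\alpha)$ to the pair $(C,\alpha)$, where $C$ ranges over histories of $j-1$ valid transcripts.

By (C3) and Lemma 1(b), the transcripts $\tau_1,\dots,\tau_j$ and the registers of $W$ have the same joint law under $P_{j,W}$ and $P_{j+1,W}$. By (C1), each $P_{j,W}$ is therefore a probability measure. By (C2), $P_{j,W}$ and $P_{j,W'}$ agree on the history, $Z_j$ and all shared registers.

We write $P$ for these consistent probabilities. They need not come from a joint law of all registers, so each comparison of events below is made within a single $P_{j,W}$.

Call a group, and each of its stages, *declared* if the transcript of its block declares it. We need two kinds of error events.

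- $\mathrm{err}_j$: the declared groups of block $j$ are not exactly those whose registers $z_t$ are all true.
- $\mathrm{col}_t$: the register $z_t$ is true but $a_t$ is false.

Put $\varepsilon=\sum_jP(\mathrm{err}_j)+\sum_tP(\mathrm{col}_t)$.

The event $\mathrm{err}_j$ depends only on $Z_j$. The law of $Z_j$ is $\zeta_j^\theta$, which does not depend on $\sigma$. So Lemma 1(c) gives $\mathbb E\,P(\mathrm{err}_j)\le e^{-g/8}$. Similarly,

$$P(\mathrm{col}_t)=\sum_{a\ne\omega_t}u_t(a)\,\mathbf 1\{\theta^\top(a-\omega_t)=0\},$$

and $u_t$ does not depend on $\theta$. So $\mathbb E\,P(\mathrm{col}_t)\le1/q$. Hence

$$\mathbb E\,\varepsilon\le k\,(e^{-g/8}+1/q)\le2n^{-4}.\tag{1}$$

If stage $t$ of block $j$ is declared and $a_t$ is false, then $\mathrm{err}_j$ or $\mathrm{col}_t$ occurs. Using (W4),

$$P(t\text{ is declared},\ a_t\text{ false})\le\varepsilon.\tag{2}$$

Let $\mathcal A$ be the event that at least $r$ groups are declared. On $\mathcal A$, let $\hat S$ be the route formed by the first $r$ declared groups. It is a function of the full history.

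*Step 1: high revenue makes $\mathcal A$ likely.* By (W4), $z_t$ is true whenever $a_t$ is true. Thus a group is undeclared with probability at most $\varepsilon$ plus the sum of $P(a_t\text{ false})$ over its stages. Outside $\mathcal A$, at least $G-r+1$ groups are undeclared. Summing over groups gives

$$\sum_tP(a_t\text{ false})\ge(G-r+1)\big(1-P(\mathcal A)\big)-G\varepsilon.$$

Since $P(a_t\text{ true})=u_t(\omega_t)$, we obtain

$$\sum_tu_t(\omega_t)\le k-G+r-1+G\big(P(\mathcal A)+\varepsilon\big).\tag{3}$$

*Step 2: the last claim on $\hat S$ is usually true.* Let $|S|=d$. In a window (W3), if $\pi_{S,e-1}$ and the registers $a_t$ are true, then so is $\pi_{S,e}$. Therefore

$$P(\hat S=S,\ \pi_{S,e}\text{ false})\le P(\hat S=S,\ \pi_{S,e-1}\text{ false})+\sum_{t\in S}P(\hat S=S,\ a_t\text{ false}).$$

The register $\pi_{S,0}$ is always true. Summing over $e$ and $S$, and applying (2) to each $t$, gives

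$$\sum_{|S|=d}P(\hat S=S,\ c_S\text{ false})\le3nk\,\varepsilon.\tag{4}$$

*Step 3: a false claim rarely becomes true.* Let $S_i$ consist of the first $i$ stages of $S$. In a window (W2),

$$P(\hat S=S,\ c_{S_i}\text{ true})\le P(\hat S=S,\ c_{S_{i-1}}\text{ true})+P(\hat S=S,\ c_{S_{i-1}}\text{ false},\ c_{S_i}\text{ true}).$$

The register $c_\emptyset$ is always false, because $\Sigma(\emptyset)\ne0$.

For routes $U$ and $U+t$, let $\mathcal D_{U,t}$ be the event that the declared stages up to and including $t$ are exactly $U+t$. For fixed $t$ these events are disjoint. Sum the last inequality over $i$ and $S$, and collect the terms with $S_{i-1}=U$ and $S_i=U+t$. With (4), this gives

$$P(\mathcal A)\le3nk\,\varepsilon+\sum_{t=1}^k\Delta_t,\qquad
\Delta_t=\sum_UP(\mathcal D_{U,t},\ c_U\text{ false},\ c_{U+t}\text{ true}).\tag{5}$$

Fix $t$, in block $j$. The event $\mathcal D_{U,t}$ involves the whole of block $j$, so we replace it by one that is settled before stage $t$. Let $U^t$ be the union of

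- the declared groups of blocks $1,\dots,j-1$;
- the groups of block $j$ that precede the group of $t$ and have all their $z$-registers true;
- the stages before $t$ in the group of $t$.

On $\mathcal D_{U,t}$, either $\mathrm{err}_j$ occurs or $U^t=U$. For $\beta\in\mathbb F^i$ with $i\le m$, define

$$Y_U(\beta)=P\big(U^t=U,\ c_U\text{ false},\ c_U(\beta)\text{ true}\big).$$

Consider $P_{j,W}$, where $W$ is the window (W2) for $U$, $U+t$ and $\beta=\omega_t$. If $a_t$ and $c_{U+t}$ are true, then $c_U(\omega_t)$ is true. So the term of $\Delta_t$ indexed by $U$ is at most

$$P(\mathcal D_{U,t},\ \mathrm{err}_j)+P(\mathcal D_{U,t},\ a_t\text{ false})+Y_U(\omega_t).$$

By disjointness and (2),

$$\Delta_t\le2\varepsilon+\sum_UY_U(\omega_t).\tag{6}$$

We now use non-anticipativity. For each fixed $\beta\in\Omega$, the event defining $Y_U(\beta)$ involves only the first $j-1$ transcripts and registers dated before $t$. The validity of those transcripts, and the intended values of those registers, depend only on the seeds and $\omega_1,\dots,\omega_{t-1}$. By (C5), the same is then true of the number $Y_U(\beta)$. Since $\omega_t$ is uniform and independent of these quantities,

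$$\mathbb E\,Y_U(\omega_t)=\mathbb E\Big[q^{-m}\sum_{\beta\in\Omega}Y_U(\beta)\Big].$$

In a window (W1), suppose that $c_U(\beta)$ is false. Then the polynomial $\gamma\mapsto c_U(\beta\gamma)$ differs from the intended one, because their sums over $H$ differ. So at most $D$ of the registers $c_U(\beta\gamma)$ are true. Consequently

$$\frac1q\sum_{\gamma\in\mathbb F}Y_U(\beta\gamma)\le Y_U(\beta)+\frac Dq\,P(U^t=U).$$

Apply this $m$ times, starting from $Y_U(\emptyset)=0$, and sum over $U$. As $\sum_UP(U^t=U)\le1$, we obtain

$$\mathbb E\sum_UY_U(\omega_t)\le mD/q.\tag{7}$$

Finally, $k,m,D,G\le n$. Inequalities (1) and (5)–(7) give

$$\mathbb E\,P(\mathcal A)\le(3nk+2k)\,2n^{-4}+kmD/q\le11n^{-2}.$$

By (3), the revenue is at most $k-G+r-1+13/n$. This proves the lemma for large $n$. □

### 3.5. Hardness of approximation

**Theorem 1.** *Assume ETH. There is a constant $c_0>0$ for which the following hold.*

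*(a) For every fixed $\rho\in(0,1)$, no algorithm attains ratio $\rho$ for* **SP** *in time $O\big(N^{c_0\rho\log N/(1-\rho)}\big)$.*

*(b) No polynomial-time algorithm attains a ratio $\rho(N)$ with $\rho(N)\log N\to\infty$.*

*Both statements hold when the prices are stagewise independent with entries in $\{0,1\}$, all decisions are nonnegative, and all constraint coefficients are in $\{0,\pm1\}$. They also hold for algorithms that only return a number in $[\rho v,v]$.*

*Proof.* Suppose that the parameters satisfy

$$\rho k\ge k-G+r+1.\tag{8}$$

By Lemmas 2 and 3, a number in $[\rho v,v]$ then reveals whether $\Sigma(\emptyset)=0$. So does a policy with ratio $\rho$. Indeed, its realized revenue lies in $[0,n]$, so $O(n^2)$ simulations estimate its mean to within $1/3$. Repetition makes the error probability negligible.

A positive integer that is at most $2^n$ has at most $n$ prime factors. Running the test for $n+1$ primes in $[n^5,2n^5]$ therefore decides satisfiability. The total time is $n^{O(1)}$ times the cost of building and approximating one instance.

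(a) Put $\kappa=\rho/(1-\rho)$, and choose the parameters as follows.

- If $\rho\le3/4$, take $\ell=1$, $r=\lceil\sqrt{\rho n}\,\rceil$ and $G=\lceil2r/\rho\rceil$. Then $\rho k\ge2r$ and $k-G+r=r$.
- If $\rho>3/4$, take $\ell=\lfloor1/(4(1-\rho))\rfloor$, $r=\lceil\sqrt{n/\ell}\,\rceil$ and $G=2r$. Then $\rho k\ge k-r/2$ and $k-G+r=k-r$.

In both cases (8) holds for large $n$. Also $\kappa\le4\rho$ in the first case and $\kappa\le8\ell$ in the second. By Lemma 2, for large $n$ we have $\log_2N\le C_1\sqrt{n/\kappa}$, where $C_1$ is an absolute constant. Taking logarithms to base two, the supposed algorithm decides satisfiability in time $2^{c_0C_1^2n+o(n)}$. This contradicts ETH if $c_0<\delta/C_1^2$.

(b) Suppose that the algorithm runs in time $O(N^a)$ with $a\ge1$. Take $\ell=1$, a constant $r>3aC_0/\delta$, and $G=\lceil n/r\rceil$. For large $n$, Lemma 2 gives $\log_2N\le3C_0n/r$. Since $N\to\infty$ with $n$, eventually

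$$\rho(N)\ge\frac{6C_0r}{\log_2N}\ge\frac{2r^2}{n}\ge\frac{2r}{G}.$$

This gives (8). Satisfiability is decided in time $n^{O(1)}2^{3aC_0n/r}$, again contradicting ETH. □

## 4. Proposed algorithm and guarantees

We return to a general instance satisfying properties 1–4. Symbols introduced in Section 3 are not carried over.

By property 2, the price is *additive*: it is a constant plus a sum of mean-zero functions of the individual noises. We first choose coordinates in which $X$ is well rounded, without mixing up the stages. We may assume that $X$ is not a single point.

Let $M\le N$ be the number of inequalities of $X$ that are not tight on all of $X$. Let $s_i$ be the slack of the $i$th such inequality, scaled to have maximum one on $X$. Let $x^0$ be the average of $M$ points of $X$ that maximize these slacks. Then $s_i(x^0)\ge1/M$ for every $i$. All of this can be found by linear programming.

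**Lemma 4.** *In polynomial time we can find affine coordinates $w=(w_1,\dots,w_T)$ on the affine hull of $X$, with origin $x^0$, such that the following hold.*

*(a) For each $t$, the vectors $(w_1,\dots,w_t)$ and $(x_1,\dots,x_t)$ determine each other.*

*(b) Each $s_i$ is 1-Lipschitz in $w$, and $\{\|w\|\le1/M\}\subseteq X\subseteq\{\|w\|\le\sqrt M\}$.*

*(c) Every rule satisfies $\operatorname{rev}(w)=\operatorname{rev}(x^0)+\mathbb E[\tilde p^\top w]$, where $\tilde p$ is additive. Moreover, $\|\tilde p\|\le\Gamma$ in every scenario, for a computable number $\Gamma\le3N^4v$.*

*Proof.* On the direction space $\mathcal L$ of the affine hull, use the Euclidean norm

$$\|u\|^2=\sum_i\big(s_i(x^0+u)-s_i(x^0)\big)^2.$$

This is a norm because $X$ is bounded, and it gives (b). Let $\mathcal L_t$ consist of the vectors in $\mathcal L$ that vanish in stages before $t$. Let $w_t$ be orthonormal coordinates on the orthogonal complement of $\mathcal L_{t+1}$ in $\mathcal L_t$. This gives (a).

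Write $x=x^0+Vw$, and set $\tilde p_t=\mathbb E[(V^\top p)_t\mid\omega_1,\dots,\omega_t]$. The revenue formula follows. We can write $\tilde p=\mathbb E\tilde p+\sum_t\xi_t(\omega_t)$ with $\mathbb E\xi_t=0$. Put

$$\Gamma=\|\mathbb E\tilde p\|+\sum_t\max\|\xi_t\|.$$

Every outcome has probability at least $1/N$, so $\|\mathbb E[\tilde p\mid\omega_t]\|\le N\,\mathbb E\|\tilde p\|$. Hence $\Gamma\le3N^2\,\mathbb E\|\tilde p\|$.

The rule $w_t=\tilde p_t/(M\sqrt T\,\|\tilde p_t\|)$, with $0/0=0$, is a policy by (b). Since $\operatorname{rev}(x^0)\ge0$, it shows that $v\ge\mathbb E\|\tilde p\|/(M\sqrt T)$. This proves (c). □

Any rule $w$ can be *repaired* to a policy $\hat w$. Follow $w$ as long as the decisions so far extend to a point of $X$. At the first stage where they would not, switch to a feasible completion of the earlier decisions. This needs $O(T)$ linear programs per scenario, and $\hat w(\omega)=w(\omega)$ whenever $w(\omega)\in X$.

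For each noise, choose an orthonormal basis of functions that includes the constant $1$. Products of these functions form an orthonormal basis for functions of $\omega$. The *degree* of a product is its number of nonconstant factors. A function is a rule exactly when each $w_t$ has zero coefficients on all products involving later noises. In particular, each homogeneous part of a rule is a rule.

For $0<\eta\le1/M$, define the concave function

$$F_\eta(w)=\operatorname{rev}(w)-\Lambda\,\mathbb E\max_i\big(\eta-s_i(w)\big)_+,\qquad\Lambda=2\sqrt M\,\Gamma/\eta.$$

Let $\mathcal K_d$ be the set of rules of degree at most $d$ with $\mathbb E\|w\|^2\le M$. In coefficient space this is a Euclidean ball.

```
Algorithm 1: Stochastic gradient ascent on low-degree rules

input: degree d, margin η, iteration count K
compute the coordinates of Lemma 4 and set w = 0
for k = 1 : K do
    sample a scenario ω
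    step along a supergradient of the integrand of F_η at ω
    project the coefficients of w onto the ball K_d
end
return the repair of the average of the iterates
```

**Lemma 5.** *Let $d\ge1$ and $0<\gamma<1$. With suitable $K$ and step size, Algorithm 1 runs in time $(N^d/(\eta\gamma))^{O(1)}$. With probability at least $2/3$, it returns a policy with revenue at least $\max_{\mathcal K_d}F_\eta-\gamma v$.*

*Proof.* Suppose that $w(\omega)\notin X$, and put $\nu=-\min_is_i(w(\omega))>0$. Since $s_i(0)\ge1/M$, the point $w(\omega)/(1+M\nu)$ lies in $X$. Hence

$$\|w(\omega)-\hat w(\omega)\|\le\sqrt M\,(2+M\nu)\le(2\sqrt M/\eta)(\eta+\nu).$$

By Lemma 4(c), every rule therefore satisfies $\operatorname{rev}(\hat w)\ge F_\eta(w)$.

There are $N^{O(d)}$ basis functions of degree at most $d$, each bounded by $N^{d/2}$. So the sampled supergradients are unbiased and have norm at most $S=(\Gamma+\Lambda)N^{O(d)}$. With step size $\sqrt M/(S\sqrt K)$, the standard bound for projected stochastic gradient ascent [23] makes the expected optimality gap at most $S\sqrt{M/K}$. Since $\Gamma\le3N^4v$, Markov's inequality gives the claim with $K=N^{O(d)}/(\eta\gamma)^2$.

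The bounds are stable under rounding, so the coordinates and coefficients can be kept rational with polynomially many bits. The repair step keeps the policy exactly feasible. □

**Theorem 2.** *For instances of* **SP** *satisfying properties 1–4, Algorithm 1 attains*

*(a) ratio $1-\epsilon$ in time $N^{O(\log(N/\epsilon)/\epsilon)}$, for every $\epsilon\in(0,1)$;*

*(b) ratio $1/(160\ln N)$ in polynomial time.*

*Proof.* By Lemma 5, it suffices to exhibit a good member of $\mathcal K_d$. Write $w^{[j]}$ for the degree-$j$ part of a rule. As $\tilde p$ is additive,

$$\operatorname{rev}(w)=\operatorname{rev}(\mathbb Ew)+\mathbb E\big[\tilde p^\top w^{[1]}\big].\tag{9}$$

If $w$ is a policy, then $\mathbb Ew\in X$, so $\operatorname{rev}(\mathbb Ew)\ge0$ by property 4. Let $w^*$ be an optimal policy.

(a) Put $\lambda=1-\epsilon/4$ and $\eta=\epsilon/(4M)$. Form $\omega'$ from $\omega$ by keeping each noise with probability $\lambda$ and resampling it otherwise, independently. Then

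$$U_\lambda w^*=\mathbb E[w^*(\omega')\mid\omega]=\sum_j\lambda^j(w^*)^{[j]}$$

is a policy, because $X$ is convex. By (9), its revenue is at least $\lambda v$.

Let $w'=\lambda U_\lambda w^*$. All its slacks are at least $\eta$, and $\operatorname{rev}(w')\ge\lambda^2v\ge(1-\epsilon/2)v$. Let $w''\in\mathcal K_d$ be the truncation of $w'$ to degree $d\ge1$. By (9) it has the same revenue, and by orthogonality $\mathbb E\|w''-w'\|\le\sqrt M\lambda^d$. The slacks are 1-Lipschitz, so the penalty in $F_\eta(w'')$ is at most

$$\Lambda\sqrt M\lambda^d\le24N^6\lambda^dv/\epsilon.$$

This is at most $\epsilon v/4$ for some $d=O(\log(N/\epsilon)/\epsilon)$. Apply Lemma 5 with $\gamma=\epsilon/4$.

(b) Put $\lambda=1/(40\ln N)$ and $\eta=1/(4M)$. The policy $w=w^*/2$ has revenue at least $v/2$, and its slacks lie in $[1/(2M),1]$. Let

$$w'=\mathbb Ew+\lambda w^{[1]}\in\mathcal K_1.$$

By (9), $\operatorname{rev}(w')\ge\lambda v/2$.

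Fix $i$. Put $\bar s=\mathbb E\,s_i(w)$, $f=s_i(w)/\bar s$ and $f_t=\mathbb E[f\mid\omega_t]$. Then

$$s_i(w')=\bar s\,(1-\lambda Y),\qquad Y=\sum_t(1-f_t).$$

The function $f$ is a density, bounded by $2M$, with respect to a product measure. Superadditivity of relative entropy gives

$$\sum_t\mathbb E[f_t\ln f_t]\le\mathbb E[f\ln f]\le\ln(2M).$$

For $x>0$ we have $e^{1-x}\le3-2x+x\ln x$. Indeed, the two sides agree to first order at $x=1$, and their second derivatives satisfy $e^{1-x}\le1/x$. Hence $\mathbb E\,e^{1-f_t}\le1+\mathbb E[f_t\ln f_t]$. By independence, $\mathbb E\,e^Y\le2M$.

Since $\eta\le\bar s/2$ and $\bar s\le1$,

$$\mathbb E\big(\eta-s_i(w')\big)_+\le\lambda\,\mathbb E\big(Y-\tfrac1{2\lambda}\big)_+\le\lambda\,\mathbb E\,e^{Y-1/(2\lambda)}\le2M\lambda N^{-20}.$$

Summing over $i$, the penalty in $F_\eta(w')$ is at most $48N^{-12}\lambda v\le\lambda v/8$. Lemma 5 with $d=1$ and $\gamma=\lambda/8$ gives revenue at least $\lambda v/4$. □

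## 5. Conclusions

Under ETH, we have determined how well multistage linear programs with deterministic constraints and auto-regressive prices can be approximated, within the class defined by properties 1–4. A fixed relative error $\epsilon\le1/2$ costs time $N^{\Theta(\log N/\epsilon)}$, and the best polynomial-time ratio is $\Theta(1/\log N)$. The lower bounds apply to every algorithm, including SDDP with saddle-cuts, and they already hold for independent prices.

The algorithms are intended to show that the bounds are tight, and we have not tested them computationally. They do not cover random constraint data or random matrices $B_t$, although the lower bounds apply to those larger classes. For small $\rho$, we have not matched the factor $\rho$ in the exponent of Theorem 1(a).

The hard instances use many noise outcomes per stage and a specially built polytope. It remains open whether a polynomial-time approximation scheme exists for Gaussian or two-outcome additive noise, or for the network constraints of a river chain.
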